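# Spurious Efficiency Rankings from Smoothing over Categories in Local Likelihood Frontier Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local likelihood with a discrete kernel fits each group of firms using down-weighted data from the other groups. We ask what this does to a comparison of groups that differ in technology only. In the normal–half-normal frontier model, to first order in the discrete bandwidth, borrowing from a group with a lower frontier raises estimated inefficiency, and borrowing from one with a higher frontier lowers it. This holds for every gap and all positive inefficiency and noise scales. Beyond a threshold gap, the estimated frontier moves *away* from the group it borrows from. The bias formula of Park, Simar and Zelenyuk (2010) predicts neither effect, and we correct it. We also find the limit of the leave-one-out likelihood cross-validated bandwidths, for a local linear fit with a compact parameter set and a fine bandwidth grid. Suppose that equally frequent groups share constant inefficiency and noise scales, and that their frontiers are distinct, parallel, concave and not affine. Then, with probability tending to one, the cross-validated fit ranks their efficiencies in exactly the reverse order of their technologies.

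**Key words:** Local likelihood, Discrete kernels, Stochastic frontier, Cross-validation, Inverse Mills ratio.

**JEL classification:** C13, C14, D24

## 1 Introduction

Park, Simar and Zelenyuk (2010), hereafter PSZ, brought the discrete kernels of Aitchison and Aitken (1976) and Racine and Li (2004) into a general theory of local likelihood. A leading application is the frontier model of Aigner et al. (1977), localized as in Kumbhakar et al. (2007):

$$Y=r(X,Z)-u+v. \tag{1.1}$$

Here $Y$ is log output, $X$ contains log inputs, and $Z$ labels a group of firms. Given $(X,Z)$, the inefficiency $u\sim|N(0,\sigma_u^2(X,Z))|$ and the noise $v\sim N(0,\sigma_v^2(X,Z))$ are independent. The attraction of the method is that it separates group differences in technology, $r$, from group differences in inefficiency, $\sigma_u$.

Does the smoothing itself respect this separation? According to Theorem 3.1 of PSZ it does: if only the frontiers differ, smoothing draws them together and leaves $\sigma_u$ alone. That formula, however, linearizes the score across categories, whose parameters do not approach each other as the sample grows. The other categories act as contamination in the sense of Hampel (1974), and the bias depends on the whole shape of the influence function.

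We determine that shape. A technology gap always produces a first-order inefficiency bias, and its direction is against the technology leader. A large gap is widened by smoothing. Moreover, under concavity and a balanced design, likelihood cross-validation chooses enough smoothing for the inefficiency bias to dominate the sampling error of group averages.

That unmodelled heterogeneity can be mistaken for inefficiency is a familiar warning (Greene, 2005). The closest work we know on the direction of the error is Song et al. (2015). They prove that the influence function of the parametric likelihood estimator is unbounded. In simulations at one parameter value, they find that low outliers raise the estimated intercept and inefficiency, and that high outliers lower both. Theorem 3.2 below settles the signs, at all parameter values, when the contamination is another group's distribution.

Li et al. (2016) describe a different drawback of discrete smoothing, which works through the continuous bandwidth in least squares regression. Limits of cross-validated bandwidths are known for least squares (Racine and Li, 2004; Hall et al., 2007). The optimality theorem of van der Laan et al. (2004) for likelihood cross-validation excludes the leave-one-out case. We treat that case for a nonconcave likelihood, without assuming that the discrete bandwidth is small.

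Section 2 defines the estimator and Section 3 states the results. Section 4 gives two examples, Section 5 contains the conditions and proofs, and Section 6 closes.

## 2 Methodology

Let $(X^i,Z^i,Y^i)$, $1\le i\le n$, be an i.i.d. sample from (1.1), with $X\in\mathbb R^p$, $p\ge1$, and $Z\in\{1,\dots,c\}$, $c\ge2$. Let $f$ be the density of $(X,Z)$. Put $\theta=(r,\log\sigma_u,\log\sigma_v)^\top$, $\sigma^2=\sigma_u^2+\sigma_v^2$ and $\lambda=\sigma_u/\sigma_v$. The conditional log-density of $Y$ is

$$\ell(y,\theta)=\log\Big[\frac2\sigma\,\varphi\Big(\frac{r-y}{\sigma}\Big)\Phi\Big(\frac{\lambda(r-y)}{\sigma}\Big)\Big].$$

Write $\psi=\partial\ell/\partial\theta$ for the score, $\rho(\theta)=E_\theta\psi\psi^\top$ for the information, and $\rho(x,z)=\rho(\theta(x,z))$.

Take a kernel $K$ and bandwidths $h>0$ and $w\in[0,1]$. Set $N=nh^p$, $s^k=(X^k-x)/h$ and $l(s)=(1,s^\top)^\top$. For a $3\times(p+1)$ matrix $t$, the local linear likelihood of PSZ at $(x,z)$ is

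$$L(t)=N^{-1}\sum_{k=1}^n K(s^k)\,w^{I(Z^k\ne z)}\,\ell\big(Y^k,t\,l(s^k)\big),$$

where $0^0=1$. We maximize it over $\mathcal T=\{t: t\,l(s)\in\Omega\text{ for all }|s|\le1\}$, with $\Omega\subset\mathbb R^3$ compact. The first column of the maximizer $\hat t$ is $\hat\theta(x,z)$. Taking $w=0$ fits each group separately.

Fix a region of interest $\mathcal X$. The cross-validated pair $(\hat h,\hat w)$ maximizes

$$CV(h,w)=n^{-1}\sum_{i:X^i\in\mathcal X}\ell\big(Y^i,\hat\theta^{(-i)}(X^i,Z^i)\big),$$

where $\hat\theta^{(-i)}$ omits observation $i$. The search is over those points of

$$\mathcal R_n=[n^{\eta-1/p},n^{-\eta}]\times[0,1]$$

whose coordinates are multiples of $1/n$. Here $\eta>0$ is any constant with $\eta<1/(p+4)<1/p-\eta$.

## 3 Theoretical Properties

Let $\mu_2=\int s_1^2K$ and $\nu=\int K^2$. Define

$$\beta(x,z)=\frac{\mu_2}2\sum_{j=1}^p\frac{\partial^2\theta(x,z)}{\partial x_j^2},$$

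$$b(x,z)=\rho(x,z)^{-1}\sum_{z'\ne z}\frac{f(x,z')}{f(x,z)}\,E\big[\psi(Y,\theta(x,z))\mid X=x,Z=z'\big]. \tag{3.1}$$

**Theorem 3.1.** *Assume (A1)–(A3) of Section 5.1. For $x\in\mathcal X$ and nonrandom $h\asymp n^{-1/(p+4)}$, $w=O(h^2)$,*

$$\sqrt N\,\big[\hat\theta-\theta-h^2\beta-wb\big](x,z)\xrightarrow{d}\mathcal N\big(0,\ \nu f(x,z)^{-1}\rho(x,z)^{-1}\big).$$

In place of the conditional expectation in (3.1), PSZ have $\rho(x,z')[\theta(x,z')-\theta(x,z)]$. This comes from their expansion of $E(\mathbf T_2)$. The two expressions agree in a Gaussian location model with known constant variance, but they differ in the frontier model. (Our comparisons are with the 2010 text; a journal version appeared in 2015.)

To isolate technology differences we use the following hypothesis.

**(H)** On $\mathcal X$, the functions $\sigma_u$ and $\sigma_v$ do not depend on $z$, and $r(x,1)<\dots<r(x,c)$.

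Let $B_r(\gamma)$ and $B_u(\gamma)$ be the first two entries of $\rho(\theta)^{-1}E_\theta\,\psi(Y-\gamma,\theta)$. They measure the effects on $r$ and on $\log\sigma_u$ of borrowing from a group whose frontier is lower by $\gamma$. They depend on $\theta$ only through $(\sigma_u,\sigma_v)$. Under (H),

$$b_2(x,z)=\sum_{z'\neq z}\frac{f(x,z')}{f(x,z)}\,B_u\big(r(x,z)-r(x,z')\big), \tag{3.2}$$

and $b_1$ has the same form with $B_r$. The linearized formula would give $B_r(\gamma)=-\gamma$ and $B_u\equiv0$.

**Theorem 3.2.** *Let $\sigma_u,\sigma_v>0$ be arbitrary.*

*(i) We have $B_u(0)=B_u'(0)=0<B_u'''(0)$, and $B_u''(\gamma)$ has the sign of $\gamma$. Hence $B_u$ is strictly increasing on $\mathbb R$ and has the sign of $\gamma$.*

*(ii) We have $B_r(0)=0$ and $B_r'(0)=-1$, and $B_r''(\gamma)$ has the sign of $\gamma$. There are finite thresholds $\gamma_-<0<\gamma_+$ such that $\gamma B_r(\gamma)<0$ for nonzero $\gamma\in(\gamma_-,\gamma_+)$, while $\gamma B_r(\gamma)>0$ outside $[\gamma_-,\gamma_+]$.*

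*(iii) Put $\gamma_*=\sigma^2/E(u)$. Then $\gamma_+<\gamma_*$, and*

$$B_r(\gamma)>\frac{\gamma}{1+\lambda^2}\Big(\frac{\gamma}{\gamma_*}-1\Big)\qquad\text{for }\gamma\ge\gamma_*.$$

*Part (i) also holds in the model where $u$ is exponential with mean $\sigma_u$.*

Thus, whatever the group frequencies, the discrete kernel biases the leader's inefficiency upward and the last group's downward. It shrinks a frontier toward another only when the gap is small enough.

These biases would matter little if cross-validation made $w$ negligible. To decide this, put

$$\langle\alpha,\alpha'\rangle=\sum_z\int_{\mathcal X}(\alpha^\top\rho\,\alpha' f)(x,z)\,dx,\qquad\|\alpha\|^2=\langle\alpha,\alpha\rangle.$$

Let "ave" denote the average over the indices $i$ with $X^i\in\mathcal X$, and let $|\mathcal X|$ be the volume of $\mathcal X$.

**Theorem 3.3.** *Assume (A1)–(A3), (H) and $\|\beta\|>0$. Then*

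$$\frac{\hat w}{\hat h^2}\xrightarrow{p}\kappa:=\max\Big\{0,-\frac{\langle\beta,b\rangle}{\|b\|^2}\Big\},\qquad n^{1/(p+4)}\hat h\xrightarrow{p}h_0:=\Big(\frac{3pc\nu|\mathcal X|}{4\|\beta+\kappa b\|^2}\Big)^{1/(p+4)}.$$

*For each $z$, the estimator with these bandwidths satisfies*

$$n^{2/(p+4)}\operatorname{ave}\big[\hat\theta(X^i,z)-\theta(X^i,z)\big]\xrightarrow{p}h_0^2\,E\big[\beta(X,z)+\kappa b(X,z)\mid X\in\mathcal X\big]. \tag{3.3}$$

Summarize the inefficiency of group $z$ by $\hat U_z=\operatorname{ave}\log\hat\sigma_u(X^i,z)$. A difference $\hat U_z-\hat U_{z'}$ is then an average log ratio of estimated mean inefficiencies at common inputs. Under (H) its true value is zero.

**Corollary 3.4.** *Assume (A1)–(A3). Let $\sigma_u$ and $\sigma_v$ be constant, and let $r(x,z)=r_0(x)+\gamma_z$, where $\gamma_1<\dots<\gamma_c$ and $r_0$ is concave and not affine on $\mathcal X$. Suppose either that $f(x,z)$ is free of $z$, or that $c=2$ and $f(x,2)\ge f(x,1)$. Then $\kappa>0$, and with cross-validated bandwidths*

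$$P(\hat U_1<\hat U_2<\dots<\hat U_c)\to1.$$

*More precisely, each $n^{2/(p+4)}(\hat U_{z+1}-\hat U_z)$ converges in probability to a positive constant. If $c=2$ and $\gamma_2-\gamma_1>\max(\gamma_+,|\gamma_-|)$, the average estimated frontier gap also exceeds the true gap with probability tending to one.*

*By contrast, $w=0$ and nonrandom $h\asymp n^{-1/(p+4)}$ give $n^{2/(p+4)}(\hat U_z-\hat U_{z'})\xrightarrow{p}0$.*

The mechanism is as follows. A local linear fit lies below a concave frontier. The score for the frontier is convex in $y$, so mixing the groups exerts a net upward pull, which cross-validation uses to offset that error. With a linear score and equal frequencies the pulls would cancel.

In the setting of the corollary, a test of equal efficiency that divides the cross-validated $\hat U_z-\hat U_{z'}$ by a standard error of order $n^{-1/2}$, and uses a fixed critical value, rejects a true hypothesis with probability tending to one.

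## 4 Illustration

### 4.1 Example 1

Take the calibration in Example 3 of PSZ, with the group effects on the two scales switched off so that (H) holds. Two equally frequent groups have frontiers $\gamma=2$ apart, with $\sigma_u=0.3x^{-0.3}$ for $0.5<x<10$ and $\sigma_v^2=(1-2/\pi)\sigma_u^2$.

Here $\gamma_*\approx1.71\sigma_u<0.64$. Theorem 3.2(iii) gives $B_r(2)>1.1$ at every $x$, and $B_r(2)>1.5$ at $x=1$. The linearized formula puts the discrete bias of the leader's frontier at $-2w$. The correct first-order term exceeds $+1.1w$ for $w>0$.

This concerns the bias at a given small $w$. Their frontier is not concave, so Corollary 3.4 does not apply, and PSZ report $\hat w=0$ in their runs with this gap.

### 4.2 Example 2

A CES technology with $p\ge2$ inputs and elasticity of substitution below one has the log frontier

$$r_0(x)=-\varrho^{-1}\log\sum_j\alpha_je^{-\varrho x_j},\qquad\varrho>0,\ \alpha_j>0.$$

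This is concave and not affine. Let equally frequent groups with the same input distribution differ only by Hicks-neutral factors $e^{\gamma_z}$, and let the scales be constant. Under (A1)–(A3), Corollary 3.4 applies however small the fixed differences between the factors are.

## 5 Technical Details

### 5.1 Regularity conditions

**(A1)** The set $\mathcal X$ is a compact box with nonempty interior. On a neighborhood of it, each $f(\cdot,z)$ is continuous and positive, and each $\theta(\cdot,z)$ is twice continuously differentiable.

**(A2)** The kernel $K$ is a continuous, spherically symmetric density, positive on the open unit ball and zero elsewhere.

**(A3)** The set $\Omega$ is compact and convex, and its interior contains $\theta(x,z)$ for all $x\in\mathcal X$ and all $z$. Ties in maximizing $L$ are broken by a measurable rule that uses only the observations entering $L$ with $|X^k-x|<h$.

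We need two elementary properties of the model. First, on compact sets of $\theta$, the function $\ell$ and each of its derivatives are bounded by a polynomial in $|y|$, and all moments of $Y$ are bounded.

Second, the first three cumulants of $Y$ determine $\theta$, and $\rho(\theta)$ is positive definite because the functions in (5.7) below are linearly independent. So on compact sets the Kullback–Leibler divergence satisfies

$$KL(\theta,\theta')\asymp|\theta-\theta'|^2. \tag{5.1}$$

### 5.2 Proof of Theorem 3.1

Almost surely, for every compactly supported continuous $\chi$,

$$N^{-1}\sum_k\chi(s^k)I(Z^k=z)-f(x,z)\int\chi\to0 \tag{5.2}$$

uniformly in $x\in\mathcal X$ and $h\in[n^{\eta-1/p},n^{-\eta}]$. For Lipschitz $\chi$ this follows from Bernstein's inequality on a net of polynomial size and the Borel–Cantelli lemma, since $N\ge n^{p\eta}$. Uniform approximation gives the general case, uniformly over compact families of $\chi$ with a common support. In particular, each ball of radius $O(h)$ centered in $\mathcal X$ holds $O(N)$ observations.

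In this subsection and in Section 5.4 we condition on a design sequence satisfying (5.2) and the strong law for the finitely many averages used below. Conditional limits become unconditional by dominated convergence. Put

$$\delta=h^2+w+N^{-1/2}.$$

Write $O_*(a)$ for a variable whose conditional $L^j$ norm is $O(a)$ for every finite $j$. All bounds are uniform in $x\in\mathcal X$, $z$ and $(h,w)\in\mathcal R_n$.

**Lemma 5.1.** *We have*

$$\hat\theta(x,z)-\theta(x,z)=d+\sum_k\xi_k+O_*(\delta^2),\qquad d=h^2\beta+wb+o(h^2+w).$$

*Here $d$ depends only on the design. Each $\xi_k=O_*(N^{-1})$ is a centered function of $Y^k$ that vanishes unless $|X^k-x|<h$, and*

$$N\operatorname{var}\sum_k\xi_k=\nu f^{-1}\rho^{-1}+o(1)+O(w).$$

*The same holds, uniformly, after deleting any one observation.*

*Proof.* Put $t_0=(\theta(x,z),\,h\,\partial\theta(x,z)/\partial x^\top)$, $l^k=l(s^k)$ and $\theta^k=\theta(X^k,Z^k)$. For large $n$, the point $t_0$ lies in $\mathcal T$ at a distance from its boundary that is bounded away from zero.

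Apply the Marcinkiewicz–Zygmund inequality to the derivatives of $L$ at each $t$, and then Sobolev's inequality on a ball containing $\mathcal T$. This gives

$$\sup_{\mathcal T}|\nabla^j(L-EL)|=O_*(N^{-1/2}),\quad j=0,1,2,\qquad\sup_{\mathcal T}|\nabla^3L|=O_*(1). \tag{5.3}$$

For observations in the window with $Z^k=z$, the $j$th entry of $\theta^k-t_0l^k$ is $\frac12h^2s^{k\top}\theta_j''(x,z)s^k+o(h^2)$. By (5.1) and (5.2), there are constants $\epsilon,C>0$ with

$$EL(t_0)-EL(t)\ge\epsilon|t-t_0|^2-Ch^4-Cw|t-t_0|,\qquad t\in\mathcal T.$$

Since $L(\hat t)\ge L(t_0)$, (5.3) yields $\hat t-t_0=O_*(\delta)$.

Next, $\nabla L(t_0)=O_*(\delta)$ and $\nabla^2L(t_0)=-M+O_*(\delta)$, where

$$M=N^{-1}\sum_{Z^k=z}K(s^k)\,l^kl^{k\top}\otimes\rho(\theta^k)=f(x,z)\operatorname{diag}(1,\mu_2I_p)\otimes\rho(x,z)+o(1).$$

When $\hat t$ is interior, Taylor expansion of $\nabla L(\hat t)=0$ gives

$$\operatorname{vec}(\hat t-t_0)=M^{-1}\nabla L(t_0)+O_*(\delta^2). \tag{5.4}$$

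The indicator that $\hat t$ is not interior is at most $C|\hat t-t_0|=O_*(\delta)$. So (5.4) holds without that restriction.

Within the window,

$$E\psi(Y^k,t_0l^k)=\begin{cases}\rho(\theta^k)(\theta^k-t_0l^k)+O(h^4),&Z^k=z,\\E[\psi(Y,\theta(x,z))\mid X=x,Z=z']+O(h),&Z^k=z'\ne z.\end{cases}$$

Let $d$ be the first block of $M^{-1}E\nabla L(t_0)$. Let $\xi_k$ be the contribution of observation $k$ to the first block of $M^{-1}\nabla(L-EL)(t_0)$. Their stated properties follow from (5.2), which is unaffected by deleting one observation. ∎

Under the assumptions of Theorem 3.1, $\delta=O(N^{-1/2})$. The theorem follows from Lemma 5.1 and Lyapunov's central limit theorem. ∎

### 5.3 Proof of Theorem 3.2

Let $\zeta=\varphi/\Phi$. In this subsection $t$ is a real variable. The first assertion of the next lemma is classical (Sampford, 1953), and the last is the key to the proof.

**Lemma 5.2.** *We have $-1<\zeta'<0<\zeta''$ and $(t\zeta)''>-2$. For any $k\in\mathbb R$ and $\tau\in[0,2)$, the function*

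$$(t+k)\zeta''+2\zeta'+\tau \tag{5.5}$$

*equals $\zeta''$ times a strictly increasing function.*

*Proof.* Put $I_j(t)=\int_0^\infty y^je^{ty-y^2/2}dy$, so that $I_0=1/\zeta$. The law $N(t,1)$ conditioned to be positive has mean $m=I_0'/I_0=t+\zeta>0$. Its variance is $V=m'>0$, and its third and fourth cumulants are $V'$ and $V''$. Hence $V''\ge-2V^2$. Also $1-V=-\zeta'=\zeta m>0$.

Differentiate $V=1+tm-m^2$ and put $D=t-2m$. Then

$$V'=m+DV,\qquad V''=DV'+2V(1-V),\qquad V'''=DV''+3V'(1-2V).$$

Suppose that $F$ is bounded near $-\infty$ and $F'-DF>0$. Then $e^{-t^2/2}I_0^2F$ increases strictly from the limit $0$, so $F>0$. The cumulants above are bounded for $t\le0$. Taking $F=V'$ shows that $\zeta''=V'>0$.

For $Q=3V'^2-2VV''$, the three identities give

$$Q'-DQ=V'(V''+6V^2)>0,$$

so $Q>0$. They also give

$$(t\zeta)''+2=(tm)''=2V^2+2mV'+V''>0.$$

Next put $P=3V'^2+2(1-V)V''$. Differentiating $\zeta=1/I_0$ gives

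$$P=3\zeta''^2-2\zeta'\zeta'''=(3I_2^2-2I_1I_3)/I_0^4.$$

The function $W(t)=\int_0^\infty y^3\varphi(y-t)dy$ is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Since $W=\varphi I_3$, $W'=3\varphi I_2$ and $W''=6\varphi I_1$, it follows that $P\ge0$. Moreover $P$ is analytic, and $P(0)$ is a positive multiple of $3\pi/2-4$. So its zeros are isolated.

Dividing (5.5) by $\zeta''$ and differentiating yields

$$\big[(\tau/2)\,Q+(1-\tau/2)\,P\big]/V'^2.$$

This is positive except possibly at isolated points. ∎

**Step 1: a sign rule.** Let $T=\lambda(r-Y)/\sigma$ and $a=\lambda^{-2}$. The density of $T$ is $q(t)\propto e^{-at^2/2}\Phi(t)$, which is strictly log-concave. Replacing $Y$ by $Y-\gamma$ replaces $T$ by $T+g$, where $g=\lambda\gamma/\sigma$. Functions inside expectations are evaluated at $T$ unless indicated. All have polynomial growth, which justifies integration by parts and differentiation under the expectation.

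We use the single-crossing case of variation diminishing (Karlin, 1968). Suppose that $EF=0$ and that $F(t)$ has the sign of $t-t^*$. The ratio $R(t)=q(t-g)/q(t)$ is strictly increasing for $g>0$ and strictly decreasing for $g<0$. Therefore

$$EF(T+g)=E\big[F(T)\{R(T)-R(t^*)\}\big]\quad\text{has the sign of }g. \tag{5.6}$$

Likewise $EF'=-E[Fq'/q]>0$. By Lemma 5.2, both conclusions apply to any function of the form (5.5) with mean zero.

**Step 2: the scores.** Differentiation in $(r,\log\sigma,\log\lambda)$ shows that the score space is spanned by

$$S_1=\zeta-at=q'/q,\qquad S_2=at^2-1,\qquad S_3=t\zeta. \tag{5.7}$$

Here $\psi_1=(\lambda/\sigma)S_1$, and $\psi_2,\psi_3$ span the same space as $S_2,S_3$. By the heat equation, $\psi_3$ is a positive multiple of

$$q''/q=aS_2-(1+2a)S_3. \tag{5.8}$$

The overall scale score is $\psi_2+\psi_3=-1-tS_1$. Integration by parts gives

$$E[FS_1]=-EF',\qquad E[Fq''/q]=EF'',\qquad E[F(\psi_2+\psi_3)]=E[TF']. \tag{5.9}$$

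The $j$th entry of $\rho^{-1}\psi$ is the unique element of the score space whose inner product with $\psi_k$ is $I(j=k)$.

Put $\mu=E\zeta=aET>0$. Since $aT^2\sim\chi_1^2$ and $\zeta q$ is even,

$$ES_2^2=2,\qquad ES_2S_3=0,\qquad ES_1S_2=-2\mu.$$

Define $A_1=-ES_1'$, $A_2=ES_1''$, $C_1=ES_3'$ and $C_2=-ES_3''$. By (5.8), (5.9) and Lemma 5.2,

$$A_1=ES_1^2<1+a,\qquad A_2=(1+2a)C_1-2a\mu>0,\qquad C_2=(1+2a)ES_3^2\in(0,2). \tag{5.10}$$

Also $C_1-\mu=-\int t\,m\,\zeta q\,dt<0$, because $m$ is strictly increasing and $\zeta q$ is even. Hence $0<A_2<C_1$. Applying the Cauchy–Schwarz inequality to $C_1=-ES_1S_3$, we obtain

$$A_2C_1<C_1^2\le A_1C_2/(1+2a)<A_1C_2. \tag{5.11}$$

**Step 3: inefficiency.** Let $J=S_3+kS_1+\tau S_2/(2a)$, where

$$k=\frac{C_1+C_2ET}{A_1+A_2ET}>0,\qquad\tau=C_2-kA_2=\frac{A_1C_2-A_2C_1}{A_1+A_2ET}.$$

These values give $EJ=EJ'=EJ''=0$. By (5.10) and (5.11), $0<\tau<2$. Thus $J''$ has the form (5.5) and changes sign exactly once, from negative to positive.

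By (5.9), $J$ is orthogonal to $\psi_1$ and $\psi_3$, and $E[J\psi_2]=E[TJ']$. We show that this last number is positive.

The function $J'$ is orthogonal to $1$ and to the strictly decreasing function $S_1$, so it changes sign at least twice. It first decreases and then increases. It therefore has exactly two zeros, with sign pattern $+,-,+$.

Let $\alpha_0-\alpha_1t$ be the line that agrees with $\zeta$ at these zeros. Then $\alpha_1>0$. By strict convexity, $\zeta-\alpha_0+\alpha_1t$ has the same signs as $J'$. Hence

$$0<E[J'(\zeta-\alpha_0+\alpha_1T)]=E[J'\{S_1+(a+\alpha_1)T\}]=(a+\alpha_1)E[TJ'].$$

It follows that $B_u(\gamma)=EJ(T+g)/E[TJ']$, with a positive denominator. Step 1 applied to $F=J''$ proves (i).

**Step 4: the frontier.** The residual of $S_1$ after projection on $S_2,S_3$ is

$$H=S_1+\mu S_2+\omega S_3,\qquad\omega=\frac{C_1}{ES_3^2}=\frac{A_2+2a\mu}{C_2}>a\mu,$$

where the inequality follows from (5.10). Thus

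$$B_r(\gamma)=\frac\sigma\lambda\,\frac{EH(T+g)}{EH^2}.$$

We have $EH=0$, $EH'=-EH^2$ and $EH''=0$. Also $H''/\omega$ has the form (5.5) with $\tau=2a\mu/\omega\in(0,2)$. So $B_r(0)=0$, $B_r'(0)=-1$, and $B_r''$ has the sign of $\gamma$. Consequently $B_r(\gamma)/\gamma$ increases strictly from $-1$ as $\gamma$ moves away from zero in either direction.

As $t\to-\infty$, $H(t)/t^2\to a\mu-\omega<0$. As $t\to+\infty$, $H(t)/t^2\to a\mu>0$. By dominated convergence, $B_r(\gamma)/\gamma\to+\infty$ in both directions. This proves (ii).

For $g>0$, (5.6) gives $ES_3(T+g)>0$. Since also $\zeta>0$,

$$EH(T+g)>\mu(2\mu g-1)+ag(\mu g-1).$$

Now $\mu g=\gamma/\gamma_*$ and $EH^2\le A_1<1+a$. Substituting these proves (iii).

**Step 5: exponential inefficiency.** Take $T=(r-Y)/\sigma_v-1/\lambda$. Its density is $q\propto e^{-t/\lambda}\Phi(t)$, again strictly log-concave, and $S_1=q'/q=\zeta-1/\lambda$.

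The scores $\psi_1$, $\psi_3$ and $\psi_2+\psi_3$ are positive multiples of $S_1$, $q''/q$ and $-1-(t+1/\lambda)S_1$. They span the mean-zero combinations of $1,t,\zeta,t\zeta$.

Put $J=(t+k)\zeta+k_1t+k_0$. Choose $k,k_1,k_0$ in turn so that $EJ''=EJ'=EJ=0$. Then $J''$ has the form (5.5) with $\tau=0$, and $E[J\psi_2]=E[TJ']$. The sign argument of Step 3 applies with $a=0$ and $g=\gamma/\sigma_v$. ∎

### 5.4 Proof of Theorem 3.3

Combining high moments with a union bound over a polynomial grid is a standard device (Härdle and Marron, 1985). We apply it to sums over spatial cubes. This avoids any need for the local maximizer to be stable when $w$ is large.

Sums over $i$ are restricted to $X^i\in\mathcal X$. Put

$$\Delta_i=\hat\theta^{(-i)}(X^i,Z^i)-\theta^i,\qquad\Gamma_i=\ell(Y^i,\theta^i)-\ell(Y^i,\theta^i+\Delta_i).$$

Maximizing $CV$ is the same as minimizing $n^{-1}\sum\Gamma_i$. Given the design, $\Delta_i$ is independent of $Y^i$, so this quantity has mean

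$$R_n(h,w)=n^{-1}\sum_iE\,KL(\theta^i,\theta^i+\Delta_i).$$

**Step 1: concentration.** Write $\psi^i=\psi(Y^i,\theta^i)$. By Lemma 5.1,

$$\Gamma_i=-\psi^{i\top}d_i-\sum_{k\ne i}\psi^{i\top}\xi_{ik}+O_*(\delta^2).$$

Partition $\mathbb R^p$ into cubes of side $h$, and sum over the $O(N)$ indices in one cube. The first term sums to $O_*(\sqrt N\delta)$ and the third to $O_*(N\delta^2)$.

Split the second term into its parts with $k<i$ and $k>i$. In the appropriate order, each is a sum of $O(N)$ martingale differences of size $O_*(N^{-1/2})$. By Burkholder's inequality each is $O_*(1)$. As $N\delta^2\ge1$, the whole cube sum is $O_*(N\delta^2)$.

By (A3), a cube sum depends only on the responses in that cube and the adjacent ones. Grouping the $O(h^{-p})$ relevant cubes by their indices modulo 3 gives $3^p$ classes, each consisting of independent sums. Therefore

$$n^{-1}\sum_i\Gamma_i-R_n=O_*(n^{-1}h^{-p/2}N\delta^2)=O_*(h^{p/2}\delta^2).$$

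The grid has $O(n^2)$ points and $h\le n^{-\eta}$. Markov's inequality with a sufficiently high moment gives

$$\max_{\text{grid}}\ \delta^{-2}\Big|n^{-1}\sum_i\Gamma_i-R_n\Big|\xrightarrow{p}0. \tag{5.12}$$

**Step 2: small $w$.** We have $KL(\theta,\theta+\Delta)=\frac12\Delta^\top\rho\Delta+O(|\Delta|^3)$. Lemma 5.1 and the strong law then give

$$2R_n=\|h^2\beta+wb\|^2+\frac{3c\nu|\mathcal X|}{N}+\{o(1)+O(w)\}\delta^2. \tag{5.13}$$

By (3.2) and Theorem 3.2, $b_2(x,c)>0>b_2(x,1)$, whereas $\beta_2$ is free of $z$. Since $\beta\ne0$, the functions $\beta$ and $b$ are linearly independent. So there are $\epsilon,w_1>0$ such that $R_n\ge\epsilon\delta^2$ for $w\le w_1$ and large $n$.

**Step 3: large $w$.** We claim that $R_n$ is bounded away from zero on $w\ge w_1$ for large $n$. If not, then $R_n(h_n,w_n)\to0$ along a subsequence with $w_n\to w>0$.

A positive fraction of the indices have $Z^i=c$. By (5.1) we can pick such indices $i_n$ with $E|\Delta_{i_n}|^2\to0$. Along a further subsequence, $X^{i_n}\to x\in\mathcal X$. By (5.2) and (5.3), the corresponding local likelihoods converge in probability, uniformly on $\mathcal T$, to

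$$L_\infty(t)=\int K(s)\Psi(t\,l(s))\,ds,\qquad\Psi(\vartheta)=\sum_{z}w^{I(z\ne c)}f(x,z)\,E[\ell(Y,\vartheta)\mid X=x,Z=z].$$

By compactness, $L_\infty$ has a maximizer $t^*$ whose first column is $\theta(x,c)$.

Constant fits belong to $\mathcal T$, so $\max L_\infty=\max_\Omega\Psi$. By (A2) and continuity, $\Psi(t^*l(s))=\max_\Omega\Psi$ for all $|s|<1$. Taking $s=0$ shows that the interior point $\theta(x,c)$ maximizes $\Psi$. But

$$\nabla\Psi(\theta(x,c))=w\,f(x,c)\,\rho(x,c)\,b(x,c)\ne0,$$

a contradiction.

**Step 4: the bandwidths.** Steps 2 and 3 show that $R_n/\delta^2$ is bounded away from zero on $\mathcal R_n$ for large $n$. By (5.12),

$$R_n(\hat h,\hat w)=\{1+o_p(1)\}\min_{\text{grid}}R_n=O_p(n^{-4/(p+4)}).$$

Thus $\delta(\hat h,\hat w)=O_p(n^{-2/(p+4)})$, and $(n^{1/(p+4)}\hat h,\ \hat w/\hat h^2)$ is tight in $(0,\infty)\times[0,\infty)$. The rescaled grid becomes dense in this set. By (5.13), the rescaled pair asymptotically minimizes

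$$(y,k)\mapsto y^4\|\beta+kb\|^2+3c\nu|\mathcal X|\,y^{-p}.$$

This continuous function has the unique minimizer $(h_0,\kappa)$, which proves the first assertion.

**Step 5: averages.** Average the expansion of Lemma 5.1 over $x=X^i\in\mathcal X$. Each $Y^k$ enters $O(N)$ of the linear terms, so its total contribution is centered and $O_*(1/n)$. These contributions are independent. Hence

$$\operatorname{ave}[\hat\theta-\theta](X^i,z)=\operatorname{ave}[h^2\beta+wb](X^i,z)+o(\delta)+O_*(n^{-1/2}+\delta^2). \tag{5.14}$$

Note that $n^{-1/2}\le h^{p/2}\delta$. The union bound used for (5.12) makes the last term $o_p(\delta)$, uniformly over grid points with $\delta\le n^{-1/(p+4)}$. These include $(\hat h,\hat w)$ with probability tending to one. Step 4 now gives (3.3). ∎

### 5.5 Proof of Corollary 3.4

Here $\beta=(\beta_1(x),0,0)^\top$. Concavity gives $\beta_1\le0$. Moreover $\beta_1$ is not identically zero, since a negative semidefinite Hessian with zero trace vanishes.

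Put $G(\gamma)=E_\theta\psi_1(Y+\gamma,\theta)$. By (5.7) and Lemma 5.2, $G$ is strictly increasing and strictly convex, with $G(0)=0$. So $G(\gamma)+G(-\gamma)>0$ for $\gamma\ne0$. From (3.1),

$$\langle\beta,b\rangle=\int_{\mathcal X}\beta_1(x)\sum_{z<z'}\big[f(x,z')G(\gamma_{z'}-\gamma_z)+f(x,z)G(\gamma_z-\gamma_{z'})\big]dx.$$

Under either assumption on $f$, every bracket is positive. Thus $\langle\beta,b\rangle<0$ and $\kappa>0$.

With equal frequencies, (3.2) becomes $b_2(x,z)=\sum_{z'=1}^cB_u(\gamma_z-\gamma_{z'})$. This is strictly increasing in $z$ by Theorem 3.2(i). With $c=2$, we have $b_2(x,1)<0<b_2(x,2)$ for any frequencies. In both cases (3.3) gives the ranking and its rate.

If $c=2$ and the gap exceeds both thresholds, Theorem 3.2(ii) gives $b_1(x,1)<0<b_1(x,2)$. Since $\beta_1$ is common to the two groups, (3.3) gives the claim about the frontier gap. The assertion for $w=0$ follows from (5.14). ∎

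## 6 Conclusions

In a frontier likelihood, a discrete kernel transfers a group difference from one parameter to another, and it does so in a definite direction. Likelihood cross-validation does not guard against this, because it rewards the fit of the composed density and not its division into frontier and inefficiency. When the aim is to compare the efficiency of groups, taking $w=o(h^2)$ removes the effect at the order studied here.

The sign results are first-order in $w$, which by Theorem 3.3 is the relevant regime under cross-validation. We make no claim about the signs at a fixed $w>0$. The limit theory covers one categorical regressor, local linear fitting on an interior region, and strictly positive scales. It remains open which inefficiency distributions, besides the half-normal and the exponential, obey Theorem 3.2(i).
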